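\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cnd}{\mskip 1mu|\mskip 1mu}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\adv}{adv}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Every source has a canonical model:\\ extracting the common information\\ of many examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic statistics for several examples looks for a distribution that explains strings obtained from the same source. There are many good explanations, and it is not clear that they have anything in common, since the mutual information of two strings cannot in general be extracted.

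We prove that this obstacle disappears when there are many examples. For every $k$ there is a number $l$, quasi-polynomial in $k$ and independent of the length $n$ of the examples, such that every distribution on $n$-bit strings, computable or not, has a model with the following properties, up to $O(n/k)$ bits. Samples of size $k$ are typical for the model. It predicts as well as any algorithm trained on $k$ examples. It can be recovered from an independent sample of size $l$, and also from every good explanation of a sample of size $2l$. An error linear in $n$ is unavoidable, and $l=\Omega(k^3)$ is necessary.

The proof rests on a new information inequality that compares training examples with fresh ones. It also gives a de Finetti theorem with a recoverable hidden variable, and a list learning algorithm whose sample size does not depend on $n$.
\end{abstract}

\section{Introduction and notation}

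Let $\vec x=x_1,\dots,x_l$ be strings from $\B^n=\{0,1\}^n$ obtained by repeating one experiment. Following Milovanov~\cite{Mil}, we explain such data by a \emph{model}, that is, a probability distribution $P$ on $\B^n$ with rational values. The explanation is good if the \emph{randomness deficiency}
$$
d(\vec x\cnd P)=-\log\bigl(P(x_1)\cdots P(x_l)\bigr)-C(\vec x\cnd P)
$$
is small. Here $C$ is Kolmogorov complexity and logarithms are binary. We use the standard properties of $C$, in particular the Shannon--Fano bound and the symmetry of information; see~\cite{SUV}. The letters $H$ and $I$ always denote Shannon entropy and mutual information.

Suppose that two laboratories repeat the experiment independently. Is there one good explanation that both of them can find? Is there one that is contained in all the others?

For a single string the second question has a known but disappointing answer. Every good model computes one of the so-called standard models, and these carry only information about the halting problem~\cite{GTV,VerShen}. For several strings a new difficulty appears. As shown in~\cite{Mil}, the quality of the explanations of a pair depends on whether its mutual information is \emph{extractable}. This means that some string is simple given each member of the pair and makes the two members independent. G\'acs and K\"orner~\cite{GK} discovered that such a string need not exist. A random line in a finite plane together with a random point on it is a well-known example~\cite{Chernov}.

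We show that for many examples from one source the common information is always approximately extractable. Nothing is assumed about the source, and the number of examples does not depend on their length. This gives a positive answer to both questions.

In Section~\ref{sec:main} we state this result (Theorem~\ref{main}) and discuss its consequences and its precision. In Section~\ref{sec:shannon} we prove a version for Shannon information, which is the central part of the argument. In Section~\ref{sec:lists} we turn it into a learning algorithm and derive Theorem~\ref{main}.

Unless we say otherwise, constants in error terms such as $O(\log n)$ may depend on the integer parameters $j,k,l,r$. They never depend on $n$, on the source or on the strings involved. The same applies to the words ``for large $n$''.

\section{Canonical models}\label{sec:main}

\subsection{Fit and reproducibility}

A \emph{source} is an arbitrary probability distribution $\mu$ on $\B^n$. We denote by $y_1,y_2,\dots$ independent examples drawn from $\mu$ and write $y^t=(y_1,\dots,y_t)$.

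\begin{definition}
The \emph{loss} of a model $P$, its \emph{deficiency on $k$ examples} and the \emph{advice} needed to recover it from $l$ examples are
$$
L_\mu(P)=\E[-\log P(y_1)],\quad d_k(P)=\E d(y^k\cnd P),\quad \adv_l(P)=\E C(P\cnd y^l).
$$
\end{definition}

In this definition $P$ is fixed before the examples are drawn. Small $d_k(P)$ means that $P$ explains future data. Small $\adv_l(P)$ means that almost every sample leads, with a little advice, to this same model. Either property alone is easy to get, but they pull in opposite directions.

\begin{example}
Let $\mu$ be uniform on a set of $N$ random strings. If $N\le k$, examples repeat, and a good model has to know most of the set. If $N=2^{n/2}$, the set cannot be recovered from a small sample, but the uniform distribution on $\B^n$ has both properties. A predictor that memorizes its training examples is not reproducible in this case, because another sample does not contain them.
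\end{example}

In this example it is clear what a model should keep and what it should forget. A general source has features that become visible at all sample sizes, and they need not be separable from each other.

\subsection{The main result}

\begin{theorem}\label{main}
For every $k\ge2$ there is $l\le 2^{\mathrm{polylog}(k)}$ such that, for large $n$, every source $\mu$ on $\B^n$ has a model $P$ with the following properties.

\textup{(a)} $d_k(P)\le n/k$.

\textup{(b)} $\adv_l(P)\le n/k$.

\textup{(c)} $L_\mu(P)\le \E C(y_{k+1}\cnd y^k)+n/k$, and $L_\mu(P)\le L_\mu(Q)+(C(Q)+n)/k$ for every model $Q$.
\end{theorem}

We call such a $P$ a \emph{canonical model of order $k$}. By the first inequality in (c), no fixed algorithm trained on $k$ examples has expected loss below $L_\mu(P)-n/k-O(1)$.

Let us compare this with earlier work. Finite de Finetti theorems in their information-theoretic form (see~\cite{BGK} and the references there) make examples almost independent by conditioning on a few other examples. This gives an analog of (a), but not (b). Romashchenko~\cite{Rom} extracts common information under additional hypotheses: the strings form a dense cluster, or a triple whose three conditional mutual informations are small. Wentworth and Lorell~\cite{WL} study \emph{natural latents}, variables that make observations independent and are determined by each of them. They prove that such a variable is unique when it exists, and note that it need not exist. Theorem~\ref{main} says that an approximate version always exists for repeated experiments, once independence is required for $k$ examples and recoverability for $l$ examples.

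\subsection{Every good explanation contains a canonical model}

The next statement explains the word ``canonical''. It follows from (b) by the standard inequality for common information (see~\cite{SUV,WL}). Its second part concerns individual data and makes no probabilistic assumption.

\begin{corollary}\label{cor}
Let $k$, $l$ and $n$ be as in Theorem~\ref{main}.

\textup{(a)} If $P$ is a canonical model of order $k$ for a source, then
$$
\E\sup_Q\bigl[C(P\cnd Q)-d(y^{2l}\cnd Q)\bigr]\le 2n/k+O(\log n).
$$

\textup{(b)} Let $\vec x=x_1,\dots,x_N$ be any tuple of $n$-bit strings with $N\ge2l$, and let $P$ be a canonical model of order $k$ for its empirical distribution. Then for every model $Q$
$$
C(P\cnd Q)\le \frac{2n}{k}+\frac{d(\vec x\cnd Q)}{\lfloor N/l\rfloor-1}+O(\log(n+N)).
$$
\end{corollary}

\begin{proof}
Note that $C(P)=O(n)$ by Theorem~\ref{main}(b). Take a tuple $\vec x$ of length $N\ge 2l$ and $b=\lfloor N/l\rfloor$ disjoint subtuples $u_1,\dots,u_b$ of length $l$. Write $Q(u_i)$ for the product of the $Q$-probabilities of the strings in $u_i$. By the symmetry of information,
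$$
C(u_i\cnd P,Q)\le-\log Q(u_i)+C(P\cnd u_i)-C(P\cnd Q)+O(\log n).
$$
Given $Q$, we describe $\vec x$ by specifying $P$, the subtuples with their positions, and the Shannon--Fano codes of the remaining strings. This gives
$$
(b-1)\,C(P\cnd Q)\le d(\vec x\cnd Q)+\sum_i C(P\cnd u_i)+O(b\log(n+N)).
$$
For (a), take the two halves of $y^{2l}$. For (b), choose the subtuples at random. A sample with replacement can be produced from a sample without replacement by specifying its pattern of repetitions. So $\E C(P\cnd u_i)\le n/k+O(1)$, and it remains to fix a choice that is no worse than the average.
\end{proof}

Thus an explanation may be very complex and may overfit, but if the data are typical for it, then it nearly determines a good predictor. This predictor is the same for all explanations. In particular, every canonical model of order $k$ has complexity $O(n/k)$, with an absolute constant, given any canonical model of order $2l$.

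\subsection{Precision}

For a fixed number of examples the errors in Theorem~\ref{main} cannot be made $o(n)$.

\begin{theorem}\label{lower}
Let $2\le k\le l$ and let $n$ be large.

\textup{(a)} For some source, all models satisfy
$$
d_k(P)+\adv_l(P)\ge \frac{k(k-1)}{8l}\,n-O(\log n).
$$

\textup{(b)} For some source, all models satisfy $d_2(P)+2^{l+1}\adv_l(P)\ge n/25$.
\end{theorem}

Part (a) shows that Theorem~\ref{main} requires $l=\Omega(k^3)$. Part (b) shows that linear advice is needed even if we tolerate deficiency $n/50$ on pairs.

If the number of examples is allowed to grow with $n$, logarithmic precision is possible. This case is much easier, because a union bound over all simple models becomes available.

\begin{theorem}\label{logprec}
For all $n,k\ge2$ there is $l\le\mathrm{poly}(n,k)$ such that every source on $\B^n$ has a model for which $d_k(P)$ and $\adv_l(P)$ are at most $O(\log(n+k))$, with an absolute constant.
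\end{theorem}

Both theorems are proved in the Appendix.

\section{Random sources}\label{sec:shannon}

\subsection{A de Finetti theorem with a recoverable variable}

A \emph{random source} consists of a random variable $\Theta$ and a source $\mu_\theta$ on $\B^n$ for each of its values. All random variables in this section take finitely many values. A \emph{statistic} is any random variable jointly distributed with $\Theta$. The \emph{fresh examples} $Y_1,Y_2,\dots$ are drawn independently from $\mu_\Theta$; given $\Theta$, they are independent of the statistics under consideration. For a statistic $V$ put
$$
g_V(t)=I(V;Y^t),\qquad g_V(\infty)=I(V;\Theta).
$$
The function $g_V$ is nondecreasing, and $g_V(\infty)-g_V(t)=I(V;\Theta\cnd Y^t)$.

\begin{theorem}\label{shannon}
For every $q\ge2$ there is $l\le2^{\mathrm{polylog}(q)}$ such that, for all $n$, every random source has a statistic $Z$ with the following properties.

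\textup{(a)} $I(Z;\Theta\cnd Y^l)\le n/q$.

\textup{(b)} $I(V;Y_1\cnd Z)\le\bigl(I(V;\Theta\cnd Z)+n\bigr)/q$ whenever $(Z,V)$ is a statistic.
\end{theorem}

Taking for $V$ several further examples, we see from (b) that examples are almost independent given $Z$.

We will twice choose a random variable by maximization, and the maximum exists for the following reason. Let $S$ be a random variable, and let $f(V)$ be a linear combination of terms $I(V;S')$, where each $S'$ is produced from $S$ by a fixed channel. Then $f(V)=\varphi(p_S)-\E\varphi(p_{S|V})$ for a continuous function $\varphi$ on the simplex of distributions. The convex hull of the graph of $\varphi$ is compact, so $f$ attains its maximum at some $V$ with finitely many values.

\subsection{An approximate intersection}

Two random variables need not have an ``intersection'' that represents their mutual information. The next lemma provides a substitute whose size is larger by a controlled factor. It is obtained by maximizing a linear functional on the extension profile of the pair; see~\cite{MR} for a study of these profiles.

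\begin{lemma}\label{meet}
Let $A,B$ be random variables and $0<\gamma\le1$. There is a channel producing a variable $M$ from $(A,B)$ such that
\begin{equation}\label{meet1}
I(M;A,B)\le I(A;B)/\gamma
\end{equation}
and, for every $V$ that is independent of $M$ given $(A,B)$,
\begin{equation}\label{meet2}
I(V;A)+I(V;B)\le I(V;M)+(1+\gamma)I(V;A,B).
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ maximize $f(V)=I(V;A)+I(V;B)-(1+\gamma)I(V;A,B)$. Comparing $M$ with a constant, we get
$$
0\le f(M)=I(A;B)-I(A;B\cnd M)-\gamma I(M;A,B),
$$
which gives~\eqref{meet1}. For every $S$ we have
$$
I(V,M;S)=I(V;S)+I(M;S)-I(V;M)+I(V;M\cnd S).
$$
The last term is nonnegative, and it vanishes for $S=(A,B)$. Hence
$$
f(M)\ge f(V,M)\ge f(V)+f(M)-(1-\gamma)I(V;M).
$$
So $f(V)\le I(V;M)$, which is~\eqref{meet2}.
\end{proof}

It is important that $M$ does not depend on $V$. We can also apply the lemma separately for each value of a third variable $F$ and average. Then \eqref{meet1} and~\eqref{meet2} hold with all terms conditioned on $F$, and we call $M$ the \emph{intersection of $A$ and $B$ over $F$}.

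\subsection{Training examples and fresh examples}

Suppose that $V$ is produced from some examples and has much information about each of them. Does it have information about fresh ones? The usual generalization bounds~\cite{XR} require the number of training examples to exceed the information in $V$, which for us is of order $n$. The following inequality has no such requirement. The price is that one training example is compared with several fresh ones.

\begin{lemma}\label{transfer}
Let $h\ge20$ be an integer and $R=h^2$. Let $X_1,\dots,X_R$ be drawn independently from $\mu_\Theta$, and let $V$ be any random variable jointly distributed with $D=(\Theta,X_1,\dots,X_R)$. Let the fresh examples be independent of $(V,D)$ given $\Theta$. Then
$$
\frac1R\sum_{i=1}^R I(V;X_i)\le I(V;Y^{h^8})+\frac2h\,I(V;D)+2^{-h/2}n.
$$
\end{lemma}

\begin{proof}
We read $X_1,\dots,X_R$ one at a time and sort their information into levels. Informally, level $e$ holds what has been seen at least $e$ times. We will show that the top level is exponentially small given a few fresh examples, and that sorting loses little information about $V$.

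\emph{Construction.} Put $m=4R^2h$. At stage $i$ we define an initial segment $W_i$ of the sequence of fresh examples, of length at most $im$, and variables $M_i^0,\dots,M_i^h$. The variable $V$ is not used. For $1\le e\le h+1$ let
$$
S_i^e=(M_j^c:\ j\le i,\ e-1\le c\le h).
$$
The tuples $W_0$ and $S_0^e$ are empty. We maintain the inequalities
\begin{equation}\label{inv}
I(S_i^e;D\cnd W_i)\le 4i\,2^{-e}n\qquad(1\le e\le h+1).
\end{equation}

Consider stage $i$, and let $Y'_1,Y'_2,\dots$ be the fresh examples not yet used. Given $\Theta$, these examples and $X_i$ are independent, identically distributed, and independent of $(W_{i-1},S_{i-1}^1)$. So by the chain rule and~\eqref{inv},
\begin{align*}
\sum_{s=0}^{m-1}I(S_{i-1}^e;X_i\cnd W_{i-1},Y'_1,\dots,Y'_s)
&=I(S_{i-1}^e;Y'_1,\dots,Y'_m\cnd W_{i-1})\\
&\le I(S_{i-1}^e;\Theta\cnd W_{i-1})\le 4R\,2^{-e}n.
\end{align*}
Multiply by $2^e$, sum over $e\le h$, and choose the best $s$. For $W_i=(W_{i-1},Y'_1,\dots,Y'_s)$ we obtain
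\begin{equation}\label{weak}
I(S_{i-1}^e;X_i\cnd W_i)\le 2^{-e}n/R\qquad(1\le e\le h).
\end{equation}

Write $A^e=(W_i,S_{i-1}^e)$, so that $A^{e+1}$ is a part of $A^e$. Put $M_i^0=X_i$. For $1\le e\le h$ let $M_i^e$ be the intersection of $A^e$ and $X_i$ over $A^{e+1}$, with $\gamma=1/R$. Each $M_i^e$ is produced from $(A^e,X_i)$ using its own independent randomness. The chain rule gives $I(A^e;X_i\cnd A^{e+1})\le I(A^e;X_i\cnd W_i)$, so \eqref{meet1} and~\eqref{weak} imply
\begin{equation}\label{size}
I(M_i^e;A^e,X_i\cnd A^{e+1})\le 2^{-e}n.
\end{equation}

Let us check~\eqref{inv}. The new fresh examples are independent of $S_{i-1}^e$ given $(D,W_{i-1})$. Hence $I(S_{i-1}^e;D\cnd W_i)\le I(S_{i-1}^e;D\cnd W_{i-1})$. Now add $M_i^{e-1},\dots,M_i^h$ to $S_{i-1}^e$ one by one. The variable $M_i^c$ contributes $I(M_i^c;D\cnd F)$, where $F$ consists of $A^e$ and the variables already added. For $c=0$ this is at most $n$. For $c\ge1$ the condition $F$ contains $A^{c+1}$, so by~\eqref{size}
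$$
I(M_i^c;D\cnd F)\le I(M_i^c;D,F,A^c\cnd A^{c+1})=I(M_i^c;A^c,X_i\cnd A^{c+1})\le2^{-c}n.
$$
These contributions sum to at most $4\cdot2^{-e}n$, which proves~\eqref{inv}.

\emph{Information about $V$.} Write $v(\cdot)=I(V;\cdot)$ and $a=v(D)$. The variables of the construction are jointly independent of $V$ given $D$, so all the values of $v$ below are at most $a$. At stage $i$, the conditional form of~\eqref{meet2} gives
$$
v(A^e)+v(A^{e+1},X_i)\le v(A^{e+1},M_i^e)+v(A^e,X_i)+a/R.
$$
Sum this over $e=1,\dots,h$. The terms containing $X_i$ telescope. Moreover, $(A^{e+1},M_i^e)$ is a part of $(W_i,S_i^{e+1})$, and $(A^1,X_i)$ is a part of $(W_i,S_i^1)$. So for $\Sigma_i=\sum_{e=1}^h v(W_i,S_i^e)$ we get
$$
\Sigma_{i-1}+v(X_i)\le\Sigma_i+v(W_i,S_i^{h+1})+ha/R.
$$
By data processing and~\eqref{inv},
$$
v(W_i,S_i^{h+1})\le v(W_i)+I(S_i^{h+1};D\cnd W_i)\le v(Y^{Rm})+2R\,2^{-h}n.
$$
Average over $i$ and use $\Sigma_0=0$, $\Sigma_R\le ha$:
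$$
\frac1R\sum_i v(X_i)\le v(Y^{Rm})+\frac{2h}{R}\,a+2R\,2^{-h}n.
$$
Finally, $Rm=4h^7\le h^8$ and $2h^2\le 2^{h/2}$ for $h\ge20$.
\end{proof}

We apply the lemma to conditionally independent copies, the device behind the Zhang--Yeung inequality~\cite{ZY}. Given a statistic $V$ and a number $N$, draw $N$ examples from $\mu_\Theta$. Then draw $V'$ from the conditional distribution of $V$ given these examples, without looking at $\Theta$. We call the statistic $V'$ the \emph{$N$-copy} of $V$.

\begin{corollary}\label{copy}
The $N$-copy satisfies $g_{V'}(\infty)\le g_V(N)$. If $h\ge20$ and $h^2t\le N$, then
$$
g_{V'}(h^8t)\ge g_V(t)-\frac2h\,g_V(N)-2^{-h/2}tn.
$$
\end{corollary}

\begin{proof}
The joint distribution of $V'$ and the $N$ examples is that of $(V,Y^N)$, and $V'$ is independent of $\Theta$ given the examples. So its information about $\Theta$ and the examples together is $g_V(N)$, and its information about any block of $t$ of them is $g_V(t)$. Apply Lemma~\ref{transfer}, treating blocks as single examples of length $tn$.
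\end{proof}

\subsection{The proof of Theorem~\ref{shannon}}

We choose $Z$ to be as informative as possible, with a heavy penalty for the part that cannot be recovered from examples. Given $Z$, no recoverable statistic is informative. We then use copies to remove the word ``recoverable'' step by step.

\emph{Parameters.} Let $J$ be the least integer that is at least $\log q$ and at least a sufficiently large absolute constant. Put
\begin{gather*}
h_1=J^2,\qquad b_1=h_1^8,\qquad t_j=b_1^{2J-j}\quad(0\le j\le 2J),\qquad \Lambda=2^Jt_0,\\
h_2=J^2\Lambda,\qquad b_2=h_2^8,\qquad m=4b_1^2,\qquad l_j=t_0b_2^{m(J-j)}\quad(0\le j\le J),\\
\beta=t_02^{-h_1/2}+\Lambda l_02^{-h_2/2}.
\end{gather*}
Then $\log\Lambda=O(J\log J)$ and $\log l_0=O(J^{35})$, while $h_2\ge2^J$. Hence
\begin{equation}\label{beta}
2(J+1)\beta\le2^{-J}.
\end{equation}
We take $l=l_0$. No attempt is made to optimize the exponent.

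\emph{The choice of $Z$.} Let $Z$ maximize $I(Z;Y^{t_0})-\Lambda I(Z;\Theta\cnd Y^{l_0})$. The maximum is nonnegative, so $I(Z;\Theta\cnd Y^{l_0})\le t_0n/\Lambda=2^{-J}n$. This proves (a).

Fix a value $z$ of positive probability. From now on we work with the random source conditioned on $Z=z$. Every statistic $V$ of this source satisfies
\begin{equation}\label{start}
g_V(t_0)\le\Lambda\bigl(g_V(\infty)-g_V(l_0)\bigr).
\end{equation}
Otherwise we could improve $Z$ by appending $V$ to it when $Z=z$. It suffices to deduce that $g_V(1)\le2^{-J}(g_V(\infty)+n)$ for all $V$, since (b) then follows by averaging over $z$.

\emph{Removing the penalty.} We prove by induction on $j=0,\dots,J$ that every statistic $V$ satisfies
\begin{equation}\label{ind}
g_V(t_j)\le\frac{\Lambda}{m^j}\bigl(g_V(\infty)-g_V(l_j)\bigr)+\frac{4j}{J^2}\,g_V(\infty)+j\beta n.
\end{equation}
For $j=0$ this is~\eqref{start}. Assume it for some $j<J$. Fix $V$ and write $a=g_V(\infty)$. Let $u=l_j/b_2^i$ with $1\le i\le m$, and let $V'$ be the $b_2u$-copy of $V$. Note that $t_0\le u$ and $b_2u\le l_j$. Corollary~\ref{copy}, used with $h_1$ and with $h_2$, gives
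\begin{align*}
g_{V'}(\infty)&\le g_V(b_2u)\le a,\\
g_{V'}(t_j)&\ge g_V(t_{j+1})-2a/J^2-t_02^{-h_1/2}n,\\
g_{V'}(l_j)&\ge g_V(u)-2a/(J^2\Lambda)-l_02^{-h_2/2}n.
\end{align*}
Substituting these into~\eqref{ind} for $V'$, we get
$$
g_V(t_{j+1})\le\frac{\Lambda}{m^j}\bigl(g_V(b_2u)-g_V(u)\bigr)+\frac{4(j+1)}{J^2}\,a+(j+1)\beta n.
$$
Now average over the $m$ values of $u$. The differences sum to $g_V(l_j)-g_V(l_{j+1})\le a-g_V(l_{j+1})$, and we obtain~\eqref{ind} for $j+1$.

Since $\Lambda/m^J=2^{-J}$ and $2^{-J}+4/J\le1/4$, the case $j=J$ shows that every statistic satisfies
\begin{equation}\label{quarter}
g_V(t_J)\le g_V(\infty)/4+J\beta n.
\end{equation}

\emph{Descending to one example.} Let $J\le j<2J$ and let $V'$ be the $t_j$-copy of $V$. By Corollary~\ref{copy} with $h_1$, and by~\eqref{quarter} for $V'$,
$$
g_V(t_{j+1})-\frac2{J^2}\,g_V(t_j)-\beta n\le g_{V'}(t_j)\le g_{V'}(t_J)\le\frac14\,g_V(t_j)+J\beta n.
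$$
Thus $g_V(t_{j+1})\le g_V(t_j)/2+(J+1)\beta n$. After $J$ such steps we reach $t_{2J}=1$, and by~\eqref{beta}
$$
g_V(1)\le2^{-J}g_V(\infty)+2(J+1)\beta n\le2^{-J}(g_V(\infty)+n).
$$
Theorem~\ref{shannon} is proved.\qed

\section{Individual sources}\label{sec:lists}

\subsection{Learning with short lists}

Theorem~\ref{shannon} concerns an average over sources. We now deduce a statement that holds for each source. It does not involve Kolmogorov complexity.

\begin{theorem}\label{lists}
For every integer $r\ge2$ there is $l\le2^{\mathrm{polylog}(r)}$ such that the following holds for large $n$. Given a nonempty family $\mathcal H$ of at most $2^{rn}$ models, one can compute a map $\mathcal L$ that assigns to each $l$-tuple of strings a list of at most $2^{n/r}$ models, so that every source $\mu$ has a model $P$ with
$$
L_\mu(P)\le\min_{Q\in\mathcal H}L_\mu(Q)+n/r\qquad\text{and}\qquad\Pr[P\in\mathcal L(y^l)]\ge1/2.
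$$
\end{theorem}

The model $P$ need not belong to $\mathcal H$. In learning theory a guarantee of this kind is called list global stability~\cite{GKM}; it is related to replicability~\cite{Bun,CMY}. Generic replicable learners for finite classes~\cite{Bun} use a number of examples polynomial in $\log|\mathcal H|$. Trade-offs between list size and sample size have been studied for particular problems, such as estimating the biases of coins~\cite{CBPV}. Here $\mathcal H$ is arbitrary, and the number of examples stays bounded as $n$ grows.

\begin{proof}
Let $U$ be the uniform model. Call a model \emph{smooth} if all its values are at least $2^{-n-2}$. Replace each $Q\in\mathcal H$ by the smooth model $(Q+U)/2$; this increases its loss by at most $1$. All our lists will consist of smooth models. The \emph{regret} of a distribution is its loss minus the least loss in $\mathcal H$. Say that $\mathcal L$ \emph{serves} $\mu$ if some model of regret at most $n/(2r)$ belongs to $\mathcal L(y^l)$ with probability at least $2/3$.

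\emph{Step 1: in every finite set of sources, at least half can be served by one map with lists of size at most $2^{n/(2r)}$.}
Let $\Theta$ be uniform on this set. Take $l$ and $Z$ from Theorem~\ref{shannon} with $q=1000r^2$. Let $p_z$ be the distribution of $Y_1$ given $Z=z$. Approximating $(p_z+U)/2$, choose a smooth model $P_z\ge p_z/4$.

Let $V$ be an element of $\mathcal H\cup\{p_Z\}$ with the least loss on $\mu_\Theta$. The expected loss of $p_Z$ is $H(Y_1\cnd Z)$, and that of $V$ is at least $H(Y_1\cnd Z,V)$. So the expected positive part of the regret of $p_Z$ is at most
$$
I(V;Y_1\cnd Z)\le(rn+1+n)/q\le 2rn/q.
$$
By Markov's inequality, with probability at least $0.99$ the regret of $P_Z$ is at most $n/(4r)+2\le n/(2r)$.

To form the lists we use exponential clocks, as in the Poisson matching lemma~\cite{LA}. Write $p(z\cnd\theta)$ and $p(z\cnd y^l)$ for the conditional probabilities of $Z=z$. Let $\eta_z$ be independent exponential variables of mean $1$, independent of $(\Theta,Y^l)$. Realize $Z$ as the value $z$ that minimizes $\eta_z/p(z\cnd\Theta)$. This preserves the distribution of $(\Theta,Z,Y^l)$, and the minimum itself is exponential of mean $1$. Put
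$$
K=100\cdot2^{100(n/q+1)},\qquad \mathcal L(y^l)=\{P_z:\ \eta_z\le K\,p(z\cnd y^l)\}.
$$
The expected size of a list is at most $K$. We replace each list longer than $100K$ by the empty one. For large $n$ we have $100K\le2^{n/(2r)}$.

The variable $\xi=\log\bigl(p(Z\cnd\Theta)/p(Z\cnd Y^l)\bigr)$ has mean $I(Z;\Theta\cnd Y^l)\le n/q$, and $\E2^{-\xi}\le1$. So its positive part has mean at most $n/q+1$. Therefore each of the following three events has probability at most $0.01$: that $\xi>100(n/q+1)$; that $\eta_Z>100\,p(Z\cnd\Theta)$; that the list of $Y^l$ was emptied. Outside these events, $P_Z\in\mathcal L(Y^l)$.

Thus we can fix the values $\eta_z$ so that, with probability at least $0.96$, the model $P_Z$ has regret at most $n/(2r)$ and belongs to $\mathcal L(Y^l)$. Now $Z$ is a function of $\Theta$. For a source that is not served, the conditional probability of failure is at least $1/3$. So the fraction of such sources is at most $0.12$.

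\emph{Step 2: empirical sources.}
There are at most $2^{n^3}$ empirical distributions of tuples of $n^2$ strings. Apply Step~1 at most $n^3+1$ times, each time to those not yet served, and take unions of the lists. The resulting map serves all of them, and its lists have size at most $2^{n/r}$. Whether a given map serves such a distribution is decided by comparing products of rational numbers. So we can find a suitable $\mathcal L$ by exhaustive search.

\emph{Step 3: all sources.}
Let $\hat\mu$ be the empirical distribution of $n^2$ examples from $\mu$. There are $2^{O(n)}$ models in $\mathcal H$ and in the lists. For each of them, except with probability $2^{-\Omega(n^2)}$,
$$
|L_{\hat\mu}(P)-L_\mu(P)|\le\frac n{8r},\qquad
\Bigl|\Pr_{\hat\mu}[P\in\mathcal L(y^l)]-\Pr_{\mu}[P\in\mathcal L(y^l)]\Bigr|\le\frac16.
$$
The first bound is Hoeffding's inequality, since $P$ is smooth. The second is the bounded differences inequality: one example changes the probability under $\hat\mu$ by at most $l/n^2$, and its mean is within $l^2/n^2$ of the probability under $\mu$. Hence some $\hat\mu$ satisfies all these bounds. The model that witnesses that $\hat\mu$ is served has regret at most $3n/(4r)$ on $\mu$, and belongs to the list with probability at least $1/2$. For large $n$ the remaining margin covers the bit lost in smoothing $\mathcal H$.
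\end{proof}

\subsection{The proof of Theorem~\ref{main}}

We want to apply Theorem~\ref{lists} to the predictions of the universal predictor, which is not computable. The next lemma shows that a good approximation to it can be recovered from the examples. The proof uses the enumeration argument known from the construction of standard models~\cite{GTV,VerShen}.

\begin{lemma}\label{table}
For every source $\mu$, string $z$ and integers $j\ge0$, $r\ge2$ there is a table $T$, assigning a model $T_u$ to each $j$-tuple $u$, such that

\textup{1)} $\E L_\mu(T_{y^j})\le\E C(y_{j+1}\cnd z,y^j)+n/r+O(\log n)$;

\textup{2)} $C(T\cnd z)\le(j+1)n+O(\log n)$;

\textup{3)} $C(T\cnd z,y^{j+1})=O(\log n)$ with probability at least $1/r$.
\end{lemma}

\begin{proof}
Choose a constant $c$ such that all conditional complexities of $n$-bit strings are at most $n+c$. Given $z$, enumerate the pairs $(u,p)$ where $p$ is a program of length at most $n+c$ that outputs an $n$-bit string on input $(z,u)$. Let $\Omega<2^{(j+1)n+c+1}$ be the number of these pairs, and let $\Omega_i=2^i\lfloor\Omega/2^i\rfloor$.

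Let $\tau\in\{1,\dots,\Omega\}$ be the position of the first pair $(y^j,p)$ in which $p$ is a shortest program for $y_{j+1}$. It can be computed from $z$, $y^{j+1}$ and the length of $p$. Take the largest $i$ with $\Pr[\tau>\Omega_i]\le1/r$.

Define $T_u(y)$ to be proportional to $2^{-n}+\sum2^{-|p|}$, where the sum is over those of the first $\Omega_i$ pairs $(u,p)$ that output $y$. The normalizing sum is at most $n+c+2$. So, up to $O(\log n)$, the value $-\log T_{y^j}(y_{j+1})$ is always at most $n$, and it is at most $C(y_{j+1}\cnd z,y^j)$ when $\tau\le\Omega_i$. This gives 1). The table is determined by $z$, $n$ and $\Omega_i$, which gives 2).

Finally, with probability greater than $1/r$ we have $\Omega_{i+1}<\tau\le\Omega$. In this case $\Omega_i$ is determined by $\tau$, $i$ and one more bit. This gives 3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $r=8k^3$ and let $l'$ be the sample size given by Theorem~\ref{lists} for this $r$. Put $s=r^2l'$ and $l=s(l'+k+1)$. Then $l\le2^{\mathrm{polylog}(k)}$ and
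\begin{equation}\label{groups}
(k+1)(1-1/r)^s\le1/r,\qquad (l'+1)2^{-s}\le1/r.
\end{equation}
Let $P$ be a model that minimizes, to within $1$, the quantity
$$
L_\mu(P)+2k\adv_l(P).
$$
For the uniform model this quantity is $n+O(1)$. Hence (b) holds, and $C(P)=O(n)$.

Fix $j$ with $0\le j\le k$. Take the table $T$ from Lemma~\ref{table} with $z=P$. Apply Theorem~\ref{lists} to the family of all $T_u$, which has at most $2^{kn}$ members. We get a map $\mathcal L$, computable from $T$, and a model $P'$ that belongs to $\mathcal L(y^{l'})$ with probability at least $1/2$ and satisfies
$$
L_\mu(P')\le\E C(y_{j+1}\cnd P,y^j)+2n/r+O(\log n).
$$

Let us estimate $\adv_l(P')$. The sample $y^l$ contains $s$ disjoint groups of $j+1$ examples. Except with probability $(1-1/r)^s$, one of them has property 3) of Lemma~\ref{table}. In the remaining case we use property 2). By~\eqref{groups},
$$
\E C(T\cnd P,y^l)\le n/r+O(\log n).
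$$
The sample also contains $s$ disjoint groups of $l'$ examples. Except with probability $2^{-s}$, the list of one of them contains $P'$, and we specify $P'$ by its position in that list. In the remaining case we also specify a tuple whose list contains $P'$. So
$$
\E C(P'\cnd T,y^l)\le2n/r+O(\log n).
$$
Together these give $\adv_l(P')\le\adv_l(P)+3n/r+O(\log n)$.

Compare $P$ with $P'$. Since $(6k+2)/r\le7/(8k^2)$, the choice of $P$ implies
\begin{equation}\label{final}
L_\mu(P)\le\E C(y_{j+1}\cnd P,y^j)+\frac{7n}{8k^2}+O(\log n)\qquad(0\le j\le k).
\end{equation}
The case $j=k$ gives the first inequality in (c). Summing~\eqref{final} over $j<k$ and using the symmetry of information, we get
$$
kL_\mu(P)\le\E C(y^k\cnd P)+\frac{7n}{8k}+O(\log n),
$$
which gives (a). It also gives the second inequality in (c), because the two-part description based on $Q$ shows that $\E C(y^k\cnd P)\le C(Q)+kL_\mu(Q)+O(\log n)$.
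\end{proof}

\section*{An open question}

The least $l$ for which Theorem~\ref{main} holds lies between $\Omega(k^3)$ and $2^{\mathrm{polylog}(k)}$. Is it polynomial in $k$?

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{lower}]
In both parts we use a computable random source in which $\Theta$ has independent uniformly distributed coordinates. For each $\theta$ choose a model $P_\theta$ that minimizes the left-hand side to within $1$. It suffices to prove the bound on average for $P=P_\Theta$. Comparison with the uniform model shows that $\adv_l(P_\theta)=O(n)$. The usual relations between entropy and expected complexity then give, with precision $O(\log n)$,
\begin{align*}
\E\adv_l(P)&\ge H(P\cnd Y^l),\\
\E d_k(P)&\ge kH(Y_1\cnd P)-H(Y^k)=\bigl[kH(Y_1)-H(Y^k)\bigr]-kI(P;Y_1).
\end{align*}
For a fixed set $S$ of coordinates, independence gives $I(P;\Theta_S)\le\sum_{i\in S}I(P;\Theta_i\cnd\Theta_{<i})$. So if $S$ is random, independent of $\Theta$, and contains each coordinate with probability at most $p$, then
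\begin{equation}\label{han}
I(P;S,\Theta_S)\le pH(P).
\end{equation}

(a) Let $\Theta$ consist of $2l$ strings of length $n'=n-\lceil\log2l\rceil$. An example is a pair $(i,\Theta_i)$ with uniformly random $i$. By~\eqref{han}, $I(P;Y^l)\le H(P)/2$ and $I(P;Y_1)\le H(P)/(2l)$. Hence $kI(P;Y_1)\le H(P)/2\le H(P\cnd Y^l)$. The expression in square brackets is $n'$ times the expected number of repeated indices, that is,
$$
n'\sum_{j<k}\Bigl(1-\bigl(1-\tfrac1{2l}\bigr)^j\Bigr)\ge n'\sum_{j<k}\frac j{4l}=\frac{k(k-1)}{8l}\,n'.
$$

(b) Let $\Theta$ be uniform in $\B^n$. To get an example, replace each bit of $\Theta$, independently with probability $1/2$, by a random bit. Then $Y^l$ depends on $\Theta$ only through a random set of coordinates with $p=1-2^{-l}$. By~\eqref{han}, $I(P;Y_1)\le H(P)\le2^lH(P\cnd Y^l)$. Two examples differ in each position with probability $3/8$. So for $k=2$ the expression in square brackets is $n$ times one minus the binary entropy of $3/8$, which exceeds $0.045\,n$.
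\end{proof}

\begin{proof}[Proof of Theorem~\ref{logprec}]
Here all constants are absolute, and $\delta$ stands for any term of order $O(\log(n+k))$. Let $t=k^2n$. For a model $Q$ put $Q^+=(1-1/t)Q+U/t$. Then $-\log Q^+\le-\log Q+2/t$ and $-\log Q^+\le n+\log t$. Let $Q$ minimize, to within $1$, the quantity $F(Q)=C(Q)+tL_\mu(Q^+)$, and let $P=Q^+$. Comparison with $U$ gives $C(P)=O(tn)$.

Let $M$ be the distribution on $k$-tuples proportional to $2^{-C(y^k|P)}$. Then $-\log M(y^k)\le C(y^k\cnd P)+\delta$. Also $C(M\cnd P)=O(kn)$, since it suffices to know how many programs of length $O(kn)$ halt on $P$. For $j<k$, each conditional distribution $Q'=M(\cdot\cnd y^j)$ of the next example therefore has complexity at most $C(Q)+O(kn)$. The choice of $Q$ gives $L_\mu(P)\le L_\mu(Q')+O(1/k)$. Averaging over $y^j$ and summing over $j$, we get $kL_\mu(P)\le\E[-\log M(y^k)]+O(1)$. Thus $d_k(P)\le\delta$.

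By Hoeffding's inequality and the union bound, there is $l=\mathrm{poly}(n,k)$, $l\ge t$, with the following property. With probability at least $1-1/(tn)$, for every model $G$ of complexity $O(tn)$, the average loss of $G^+$ on $y^l$ is within $1/t$ of $L_\mu(G^+)$. Fix such a sample. We use the following improvement lemma from~\cite[Appendix]{Mil}. If $C(P)$ and the negative log-likelihood of $y^l$ under $P$ are polynomial in $n+l$, then there is a model $G$ whose negative log-likelihood is larger by at most $O(\log(n+l))$ and for which
$$
C(G)\le C(P)-C(P\cnd y^l)+O(\log(n+l)).
$$
For this model $F(G)\le F(Q)-C(P\cnd y^l)+\delta$, and hence $C(P\cnd y^l)\le\delta$. The exceptional samples contribute $O(1)$ to the expectation, so $\adv_l(P)\le\delta$.
\end{proof}

\end{document}
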